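# Composition Theorem for Anonymous CW-Private Mechanisms on Streaming and Overlapping Databases

Claude

*Autonomous unpublished manuscript*

## 1 Characterize Composition by Fresh Rows

In this section, we define the two notions that we compare, Differential Privacy (DP) and coupled-worlds privacy (CW-P), and describe when the second composes as well as the first.

A CW-private mechanism may publish an exact statistic, because the rows hidden from the adversary act as noise. Composition is easy when every release has hidden rows that no other release reads. As [1] points out, sliding windows do not have such rows. We show that for *anonymous* mechanisms, which ignore the order of their rows, it is enough that many rows are *fresh*, that is, read by no earlier release.

Suppose the hidden rows are i.i.d. and $t$ anonymous mechanisms are fixed in advance. Suppose each is $(\epsilon,\delta)$-private whenever $h$ of its rows are hidden, whatever the other rows are. Let $(\eta,\zeta)$, with $\eta\le1$, be the guarantee that composition would give if the mechanisms were DP. Let $L=\ln(1/\zeta)\ge1$ and $0<\beta\le 1$.

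1. **Sliding windows (Theorem 1).** With $900t^2h^2L/\beta^2$ hidden rows per block, the whole transcript is $((1+\beta)\eta,\,230th\zeta)$-CW-private. Here $\eta$ accounts only for the windows that contain one row, and may be taken from the optimal DP composition theorem.
2. **Arbitrary overlaps (Theorem 2).** With $\eta$ accounting for all $t$ releases, the loss $(1+\beta)\eta$ holds for any databases that can be ordered so that each has enough fresh hidden rows. The number needed, and the factor multiplying $\zeta$, are polynomial in $h$, $L$ and $1/\beta$. They are polynomial in $t$ if rows are inserted and deleted but never return, and exponential in $t$ in general.
3. **Converse (Theorem 3).** If no ordering gives every database $h$ fresh rows, then some anonymous mechanisms, each almost perfectly private, jointly reveal who is in the data.

So for fixed $t$ and fixed accuracy, fresh rows characterize the overlap patterns on which anonymous mechanisms compose, up to a polynomial gap in $h$. Section 4 also shows that anonymity, non-adaptivity and growth with $t$ cannot be dropped.

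### 1.1 Case of DP

All spaces are standard Borel, and all mechanisms are measurable. Write $P\approx_{\epsilon,\delta}Q$ if, for every event $E$,

$$P(E)\le e^\epsilon Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\epsilon P(E)+\delta .$$

This says that the hypothesis-testing region of $(P,Q)$ lies in the region $R(\epsilon,\delta)$ of [4, 1]. The relation is preserved by post-processing and by mixtures. It also chains:

$$P_{l-1}\approx_{\epsilon_l,\delta_l}P_l\ \ (1\le l\le N)\quad\Longrightarrow\quad P_0\approx_{\epsilon,\;e^{\epsilon}\sum_l\delta_l}P_N,\quad\text{where }\epsilon=\textstyle\sum_l\epsilon_l. \tag{1}$$

**Definition 1.** *The pair $(\eta,\zeta)$ is a $k$-fold bound for $(\epsilon,\delta)$ if $\prod_iP_i\approx_{\eta,\zeta}\prod_iQ_i$ for every collection of at most $k$ pairs $P_i\approx_{\epsilon,\delta}Q_i$.*

One such bound is $(k\epsilon,k\delta)$. Another, for any $\delta'\in(0,1)$, is $(\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon(e^\epsilon-1),\ k\delta+\delta')$ [5]. The optimal bounds are determined in [4].

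### 1.2 Case of CW-P

Fix a distribution $D$ on rows. Let $r$ be the position of a *target* row, and let $H\not\ni r$ be a set of *hidden* positions.

**Definition 2.** *A mechanism is $(\epsilon,\delta)$-CW-private for $(r,H)$ if the following holds. Fix the rows outside $H\cup\{r\}$ arbitrarily, draw the rows in $H$ i.i.d. from $D$, and let $P_x$ be the law of the output when row $r$ equals $x$. Then $P_x\approx_{\epsilon,\delta}P_{x'}$ for all $x,x'$.*

This is CW-P [2] in which the auxiliary information consists of the fixed rows, $priv(X)$ is row $r$, and $alt$ overwrites that row with any constant. Enlarging $H$ preserves the guarantee, by taking mixtures.

**Definition 3.** *A mechanism on more than $h\ge1$ rows is $(\epsilon,\delta,h)$-private if it is $(\epsilon,\delta)$-CW-private for every $(r,H)$ with $|H|=h$. It is anonymous if the law of its output depends only on the multiset of its rows.*

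For example, take a predicate whose probability under $D$ lies in $[1/4,3/4]$. The hidden rows add binomial noise to its exact count. For $\epsilon\le1$, the count is therefore $(\epsilon,\delta,h)$-private with $h=O(\epsilon^{-2}\ln(2/\delta))$ [12]. Our theorems put no restriction on the row space, the output length or the form of the statistic.

**Earlier work.** The closest result is [1], which proves the streaming bound $\epsilon_{max}+(t-1)\gamma$. It assumes that replacing *all* the known rows of a window changes each output probability by a factor of at most $e^\gamma$. Exact counts violate this for every $\gamma$. We drop that assumption and instead require anonymity and blocks polynomially larger than $h$.

Bhaskar et al. [3] proposed obtaining composition from large turnover together with privacy under partial leakage. Proposition 1 shows that, under our definitions, these two conditions alone do not suffice. Composition in [2] requires a mechanism to remain private given the other outputs. Breutigam and Reischuk [6] answer different queries on disjoint parts of a random partition. Bai et al. [7] show that linear composition under unlimited repetition on fixed data forces DP-type inequalities.

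Lemmas 1 and 4 below use the averaging idea behind amplification by shuffling [8, 9]. The fact that private releases cannot resolve small changes in an overlap is akin to the two-party lower bounds of [10]. To our knowledge, using this fact to give each release rows of its own is new, as is the resulting characterization.

## 2 Composition Theorem for anonymous mechanisms in the streaming setting

**Problem setting**

Let $B_1,\dots,B_{t+k-1}$ be disjoint blocks of positions. The window at step $i$ is $W_i=B_i\cup\dots\cup B_{i+k-1}$. The transcript is

$$G(X)=(M_1(X_{W_1}),\dots,M_t(X_{W_t})).$$

The setting of [1] has $k=1/c$, blocks of $cn$ rows, and the last $k-1$ blocks known to the adversary. A growing database is the case $k=t$ with $B_j=\emptyset$ for $j>t$, read in reverse order.

**Notations and definitions**

We write $[a,b]$ for an interval of integers and $[t]=[1,t]$. The *type* of a row is the set of indices $i$ such that $M_i$ reads it. For $j\le t$, the rows of $B_j$ have type $I_j=[\max(1,j-k+1),\,j]$.

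Fix the target's value and all the known rows. A *layout* is a finite list of independent samples from $D$, each with a type $T\subseteq[t]$. It defines a transcript: $M_i$ is run on its fixed rows and on the samples whose type contains $i$. We only use layouts that give every $M_i$ the correct number of inputs. By anonymity, the law of the transcript depends only on the number of samples of each type. Samples of type $\emptyset$ may be added or removed freely. The hidden rows form the *real* layout.

A sample of type $\{i\}$ may be declared *reserved*. An index $i$ is *covered* if $h$ samples are reserved for it. We will change the real layout in small steps until all the mechanisms reading the target are covered. These steps occur only in the analysis.

**Assumptions**

1. The mechanisms are fixed in advance. Their coins, if any, are independent.
2. Each $M_i$ is anonymous and $(\epsilon,\delta,h)$-private.
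3. $(\eta,\zeta)$ is a $k$-fold bound for $(\epsilon,\delta)$, with $0\le\eta\le1$ and $0<\zeta\le1/e$.

Once the unreserved samples are fixed, the outputs of different mechanisms are independent. So the assumptions give the following fact.

$(*)$ *Let $J$ be a set of at most $k$ covered indices, and fix the unreserved samples. If one unreserved input of each $M_j$, $j\in J$, is changed, the old and new joint laws of these outputs are $(\eta,\zeta)$-close.*

**Additional notations.** Put $L=\ln(1/\zeta)$ and $\gamma_b=10\eta\sqrt{L/b}$. We only use integers $b\ge1$ with $\gamma_b\le1$. We write $\mu f$ for the mean of $f$ under $\mu$.

We use Hoeffding's inequality [11] in the following form. The mean of $b$ values in $[0,1]$, sampled independently or without replacement, deviates from its expectation by more than $\sqrt{L/(2b)}$ with probability at most $2\zeta$.

**Lemma 1.** *Let $(Q_u)$ be a measurable family of distributions with $Q_u\approx_{\eta,\zeta}Q_{u'}$ for all $u,u'$. Let $V$ be a random variable, and let $\mu_V,\nu_V$ be distributions on the indices $u$, determined by $V$. Suppose that every fixed measurable $f$ with values in $[0,1]$ satisfies*

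$$\Pr\big[\,|\mu_Vf-\nu_Vf|>\sqrt{2L/b}\,\big]\le4\zeta. \tag{2}$$

*Let $P_\mu$ be the law of $(V,Y)$, where $u\sim\mu_V$ and then $Y\sim Q_u$. Define $P_\nu$ likewise. Then $P_\mu\approx_{\gamma_b,15\zeta}P_\nu$.*

*Proof.* Fix a member $Q_0$ of the family. Take a jointly measurable density, with respect to $Q_0$, of the absolutely continuous part of $Q_u$. Clip it to $[e^{-\eta},e^\eta]$, and call its value at the output $y$ by the name $f_y(u)$.

The mass removed from $Q_u$, including its singular part, is $\sup_E(Q_u(E)-e^\eta Q_0(E))\le\zeta$. The mass added is $\sup_E(e^{-\eta}Q_0(E)-Q_u(E))\le\zeta$. Hence, for every event $E$,

$$\Big|Q_u(E)-\int_Ef_y(u)\,dQ_0(y)\Big|\le\zeta. \tag{3}$$

Fix $y$ and apply (2) to a rescaling of $f_y$. Except with probability $4\zeta$ over $V$,

$$\mu_Vf_y\le\nu_Vf_y+(e^\eta-e^{-\eta})\sqrt{2L/b}\le\Big(1+(e^{2\eta}-1)\sqrt{2L/b}\Big)\nu_Vf_y\le e^{\gamma_b}\nu_Vf_y .$$

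The last step uses $\sqrt2(e^{2\eta}-1)\le10\eta$ for $\eta\le1$. On the exceptional event we still have $\mu_Vf_y\le e$. By (3) and Fubini's theorem, every event $E$ of pairs $(V,y)$ satisfies

$$\begin{aligned}P_\mu(E)&\le\zeta+\int\mathbb E_V\big[1_E(V,y)\,\mu_Vf_y\big]\,dQ_0(y)\\&\le\zeta+4e\zeta+e^{\gamma_b}\int\mathbb E_V\big[1_E(V,y)\,\nu_Vf_y\big]\,dQ_0(y)\\&\le e^{\gamma_b}P_\nu(E)+(1+5e)\zeta .\end{aligned}$$

We have $1+5e<15$, and the other direction is symmetric. ∎

The next lemma is the main step. It uses no privacy property of the mechanisms outside $J$. It can therefore hand a sample to a mechanism that is not yet covered.

**Lemma 2 (exchange).** *Let $A,B$ be types, and let $J\subseteq A\cap B$ consist of at most $k$ covered indices. Suppose a layout contains two unreserved samples of types $(A\setminus J,\ B)$. Suppose it also contains $b-1$ further unreserved samples of type $A$, and another $b-1$ of type $B$. Retyping the two samples as $(A,\ B\setminus J)$ gives a transcript that is $(\gamma_b,15\zeta)$-close to the old one.*

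*Proof.* Fix all unreserved samples other than these $2b$. Generate the $2b$ samples as follows. Draw $z_1,\dots,z_{2b}$ i.i.d. from $D$, and independently a uniform $b$-subset $V$ of $[2b]$. Give type $A$ to the indices in $V$ and type $B$ to the rest. Then delete $J$ from the type of one index $u$. A uniform $u\in V$ gives the old layout, and a uniform $u\notin V$ gives the new one.

Condition on $z_1,\dots,z_{2b}$. Every mechanism in $J$ reads all these values except $z_u$. By anonymity, the law $Q_u$ of their joint output $Y$ does not depend on $V$. Omitting $z_u$ and omitting $z_{u'}$ give multisets that differ in at most one row, so $Q_u\approx_{\eta,\zeta}Q_{u'}$ by $(*)$.

Let $\mu_V$ and $\nu_V$ be uniform on $V$ and on its complement. Hoeffding's inequality, applied to both halves, gives (2). By Lemma 1, the two laws of $(V,Y)$ are $(\gamma_b,15\zeta)$-close.

The unreserved inputs of a mechanism outside $J$ are determined by $V$. Its reserved samples and its coins are independent of $(V,u,Y)$. So the remaining outputs are the same post-processing of $(V,Y)$ in both layouts. Averaging over the conditioning finishes the proof. ∎

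A *move* is a change of layout whose two transcripts are $(\gamma_b,15\zeta)$-close, for some $b$ and for all values of the fixed rows. Its *cost* is $\gamma_b$. The reverse of a move is also a move.

**Lemma 3.** *Suppose at most $k$ mechanisms read the target. Suppose at most $N$ moves, where $N\ge1$, of total cost at most $\gamma\le1/2$, turn the real layout into one in which all these mechanisms are covered. Then $G$ is $(\eta+2\gamma,\,230N\zeta)$-CW-private for $(r,H)$.*

*Proof.* Make the moves with the target equal to $x$. Change $x$ to $x'$ using $(*)$. Then undo the moves. By (1), the first parameter is at most $\eta+2\gamma\le2$, and the second is at most $e^2(30N+1)\zeta\le230N\zeta$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\beta\le1$. Suppose each of $B_1,\dots,B_t$ contains at least $m$ positions of $H$, where*

$$m\ge900\,t^2h^2L/\beta^2 .$$

*Then, for every target $r\notin H$, the transcript $G$ is $\big((1+\beta)\eta,\ 230\,th\,\zeta\big)$-CW-private for $(r,H)$.*

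*Proof.* By revealing rows, we may assume that the real layout has exactly $m$ samples of each type $I_1,\dots,I_t$, and no others.

Let $\Lambda_j$ be obtained from the real layout by removing $h$ samples of type $I_j$ and adding $h$ reserved samples for each $i\in I_j$. All of $I_j$ is covered in $\Lambda_j$. Since $I_1=\{1\}$, the layout $\Lambda_1$ is the real one.

We pass from $\Lambda_{j-1}$ to $\Lambda_j$ in $h$ moves. Put $A=I_{j-1}$, $B=I_j$ and $J=A\cap B$. Then $J$ is covered, and

$$B\setminus J=\{j\},\qquad A\setminus J=\begin{cases}\{j-k\}&\text{if }j>k,\\ \emptyset&\text{if }j\le k.\end{cases}$$

If $j>k$, cancel the reservation of the $h$ samples of type $\{j-k\}$. Otherwise, add $h$ samples of type $\emptyset$. In both cases we have $h$ unreserved samples of type $A\setminus J$, and $J$ is still covered.

Apply Lemma 2 once for each of these samples. After $l<h$ applications, there are $m-h+l$ other unreserved samples of type $A$, and $m-l$ of type $B$. So we may always take $b=m-h+1\ge m/2$. At the end there are $m$ samples of type $A$, $m-h$ of type $B$, and $h$ new samples of type $\{j\}$. Reserving the new samples gives $\Lambda_j$.

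If the target lies in $B_{j^*}$, its type is contained in $I_j$ for $j=\min(j^*,t)$. We reach this $\Lambda_j$ in at most $th$ moves, of total cost at most

$$th\cdot10\eta\sqrt{2L/m}\le15\eta\,th\sqrt{L/m}\le\beta\eta/2 .$$

Lemma 3 completes the proof. ∎

The leading term $\eta$ cannot be improved when $t\ge k$. Take any pairs $P_i\approx_{\epsilon,\delta}Q_i$ and a row value $\star$ of probability zero under $D$. Let $M_i$ sample from $P_i$ if its window contains $\star$, and from $Q_i$ otherwise. These mechanisms satisfy Assumptions 1 and 2. Hence every guarantee that holds for all such mechanisms is itself a $k$-fold bound.

## 3 Composition Theorem for arbitrary overlaps

**Problem setting**

Now $W_1,\dots,W_t$ are arbitrary finite sets of positions, and $G$ is defined as before. Since the mechanisms are fixed in advance, we may number the sets in any order.

**Assumptions**

We keep Assumptions 1–3, with $k=t$. Lemmas 1–3 did not use the shape of the windows, so they still apply. We add one assumption.

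4. For each $i$, at least $m$ positions of $H$ lie in $W_i\setminus(W_1\cup\dots\cup W_{i-1})$.

**Additional notations.** Put $\kappa=t$ if the type of every hidden row is an interval, and $\kappa=2^t$ otherwise. The first case covers every schedule of insertions and deletions in which deleted rows do not return.

To cover an index $i$ using Lemma 2, we want many samples of some type $\{i\}\cup J$ and many of type $J$. The real layout may have none of type $J$. The next two lemmas construct them.

**Lemma 4 (split).** *Let $T$ and $A$ be disjoint types, with every index of $T$ covered. Suppose a layout contains an unreserved sample of type $T\cup A$, and $b-1$ further unreserved samples of type $A$. Replacing the first sample by two independent samples, of types $T$ and $A$, is a move of cost $\gamma_b$.*

*Proof.* Fix the other unreserved samples. Let $V=(z_1,\dots,z_b)$ be i.i.d. from $D$, and give these values to the mechanisms in $A$. Give one value $u$ to the mechanisms in $T$. If $u$ is a uniformly chosen entry of $V$, we get the old layout. If $u$ is an independent sample from $D$, we get the new one.

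Since $T\cap A=\emptyset$, the joint output $Y$ of the mechanisms in $T$ has a law $Q_u$ that depends only on $u$. These laws are pairwise $(\eta,\zeta)$-close by $(*)$. Let $\mu_V$ be the empirical distribution of $V$, and let $\nu_V=D$. Hoeffding's inequality gives (2), so Lemma 1 applies. The remaining outputs are the same post-processing of $(V,Y)$ in both layouts. ∎

**Lemma 5.** *Let $A_1,\dots,A_t\subseteq[t]$ satisfy $\min A_l=l$. Call two types adjacent if they are $T$ and $T\cup A_l$, for some $l$ with $T\cap A_l=\emptyset$. Let $1\le j\le t+1$, $S\subseteq[1,j-1]$ and $J\subseteq[j,t]$.*

*Then there is a walk from $S$ to $S\cup J$, through subsets of $S\cup[j,t]$, with at most $2^{t-j+1}-1$ steps. If $J$ and all the $A_l$ are intervals, $t-j+1$ steps suffice.*

*Proof.* We use downward induction on $j$. For $j=t+1$, the set $J$ is empty and there is nothing to prove. If $j\notin J$, apply the case $j+1$. So let $j\in J$, and take a first step from $S$ to $S\cup A_j$.

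Put $S'=S\cup\{j\}$. By the case $j+1$, the type $S'$ is joined to each of $S\cup A_j$ and $S\cup J$ in at most $2^{t-j}-1$ steps. The total is at most $1+2(2^{t-j}-1)=2^{t-j+1}-1$.

For intervals, write $J=[j,c]$ and $A_j=[j,d]$. Put $a=\min(c,d)$ and $S'=S\cup[j,a]$. In some order, $S\cup A_j$ and $S\cup J$ are $S'$ and $S'\cup[a+1,\max(c,d)]$. The case $a+1$ joins them in at most $t-a$ steps. The total is at most $1+t-a\le t-j+1$. ∎

**Theorem 2.** *Let Assumptions 1–4 hold with $k=t$, and let $0<\beta\le1$. Put $b=\lceil1600\,t^2h^2L/\beta^2\rceil$, and suppose that*

$$m\ge3200\,\kappa^3t^2b^2L/\beta^2 .$$

*Then, for every target $r\notin H$, the transcript $G$ is $\big((1+\beta)\eta,\ 460\,t\kappa b\,\zeta\big)$-CW-private for $(r,H)$. In particular, $O(\kappa^3t^6h^4L^3/\beta^6)$ fresh hidden rows per release suffice.*

*Proof.* The fresh rows of $W_i$ have types with minimum $i$, and there are at most $\kappa$ such types. So at least $m_0=\lceil m/\kappa\rceil$ hidden rows share one type $A_i$ with $\min A_i=i$. Keep $m_0$ such rows for each $i$, and reveal the other hidden rows.

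We cover the indices in the order $t,t-1,\dots,1$. Suppose all of $[i+1,t]$ is covered, and put $J=A_i\setminus\{i\}$. If $J$ is empty, reserve $h$ samples of type $A_i$. Otherwise, proceed in two steps.

*Step 1: create $b$ samples of type $J$.* Start with a sample of type $\emptyset$. Change its type along the walk of Lemma 5, with $S=\emptyset$ and $j=i+1$. A step from $T$ to $T\cup A_l$ merges the sample with one of type $A_l$. A step in the other direction splits off a sample of type $A_l$. All types on the walk lie in $[i+1,t]$, so each step is a move by Lemma 4. Doing this $b$ times takes at most $\kappa b$ moves.

*Step 2: cover $i$.* Apply Lemma 2 in reverse, with $A=A_i$ and $B=J$. It turns two samples of types $(A_i,\emptyset)$ into two of types $(\{i\},J)$. Step 1 supplies the required samples of type $B$. Do this $h$ times, and reserve the $h$ new samples of type $\{i\}$.

Over all $i$, there are at most $t\kappa b+th\le2t\kappa b$ moves. Each uses up at most one sample of each type $A_l$. At most $h$ further samples of that type are reserved. By the bound on $m$, more than $m_0/2\ge b$ unreserved samples of every type $A_l$ are always available. So Step 2 is valid with parameter $b$, and Step 1 with parameter $\lceil m_0/2\rceil$. The total cost is at most

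$$t\kappa b\cdot10\eta\sqrt{2L/m_0}+th\cdot10\eta\sqrt{L/b}\ \le\ \frac{\beta\eta}4+\frac{\beta\eta}4 .$$

All indices are now covered, and Lemma 3 applies with $N=2t\kappa b$. ∎

Both theorems extend to independent hidden rows with different laws, provided each law is at least $\lambda D$ for some $\lambda>0$. Generate each row from $D$ with probability $\lambda$, and from the remainder of its law otherwise. Reveal all rows of the second kind. By a Chernoff bound, each of the $t$ groups of $m$ rows keeps at least $\lambda m/2$ hidden rows, except with total probability $te^{-\lambda m/8}$. So the theorems hold with $\lambda m/2$ in place of $m$, and with this probability added to the second parameter.

## 4 Limits of Composition

In this section, we show what happens when an assumption is removed. Throughout, $0<\epsilon\le1$ and $0<\theta<1/2$.

We say that $G$ *breaks with error $\theta$* if a test on the transcript distinguishes two distributions of one target row, with both error probabilities at most $\theta$. Unless stated otherwise, all other rows are hidden. Such a $G$ can be $(\epsilon',\delta')$-CW-private only if $1-\theta\le e^{\epsilon'}\theta+\delta'$.

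### 4.1 Case of few fresh rows

Define the *freshness* of $W_1,\dots,W_t$ as

$$\phi=\max_{\text{orderings}}\ \min_i\ \big|W_i\setminus(W_1\cup\dots\cup W_{i-1})\big| .$$

When all other rows are hidden, Theorem 2 protects every target once $\phi-1$ meets its bound on $m$. Large pairwise differences do not imply large freshness. For disjoint blocks $A,B,C,E$ of any sizes, the sets $A\cup B\cup E$, $A\cup C\cup E$ and $B\cup C\cup E$ have $\phi=0$.

**Theorem 3.** *Suppose $|W_i|>h$ for all $i$, and $\phi<h$. For every $\theta$, there are a uniform distribution $D$ on a finite set and deterministic, anonymous, $(0,\theta,h)$-private mechanisms such that $G$ breaks with error $\theta$. Moreover, each row carries a name, and for some nonempty $I\subseteq[t]$ the transcript reveals the set of names in $\bigcup_{i\in I}W_i$ with probability at least $1-\theta$.*

*Proof.* There is a nonempty $I\subseteq[t]$ such that each $W_i$, $i\in I$, has fewer than $h$ positions outside the other sets indexed by $I$. Otherwise we could repeatedly remove a set that has $h$ positions outside all the remaining ones. Reversing the order of removal would give $\phi\ge h$. (This is the stopping-set argument of coding theory [13].)

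Let $n=|\bigcup_{i\in I}W_i|$, and take $K\ge4n^2/\theta$ names. A *table* is an integer array $a\in[-t,t]^{I\times[K]}$ such that, for each $i$, fewer than $h$ of the entries $a_{i,1},\dots,a_{i,K}$ are zero. Let $\mathcal A$ be the set of tables. Choose a prime $p>\max(t^2,4|\mathcal A|/\theta)$.

Row $r$ consists of a uniform name $\tau_r\in[K]$ and independent uniform pads $w_{r,a}\in\mathbb F_p$, one for each table. For $i\in I$, the mechanism $M_i$ outputs

$$Y_{i,a}=\sum_{r\in W_i}a_{i,\tau_r}\,w_{r,a}\pmod p\qquad\text{for all }a\in\mathcal A .$$

The other mechanisms output constants. All of them are anonymous.

*Each mechanism is private.* Any $h$ hidden rows have distinct names, except with probability $h^2/K\le\theta$. In that case, every table gives a nonzero coefficient to at least one of them. Different tables use independent pads. So the output is uniform on $\mathbb F_p^{\mathcal A}$, whatever the other rows are.

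*The transcript reveals the names.* For a position $r$ in the union, put $T_r=\{i\in I:r\in W_i\}$ and $c_r(a)=\sum_{i\in T_r}a_{i,\tau_r}$. Then $|c_r(a)|<p$, and

$$\sum_{i\in I}Y_{i,a}=\sum_rc_r(a)\,w_{r,a}\pmod p .$$

Call $a$ *balanced* if this sum is zero. The adversary can check this for every table. If all $c_r(a)$ vanish, then $a$ is balanced. Otherwise it is balanced with probability $1/p$. So, except with probability $n^2/K+|\mathcal A|/p\le\theta/2$, all $n$ names are distinct and the balanced tables are exactly those with all $c_r(a)=0$. Assume this event.

Define an array $a^*$ as follows. If $|T_r|\ge2$, put the values $1,\dots,1,1-|T_r|$ in the entries $T_r\times\{\tau_r\}$. If $|T_r|=1$, put $0$ in that entry. Put $1$ everywhere else. By the choice of $I$, this array is a table. It is balanced, and its column at every absent name consists of ones.

Conversely, a table whose column at a present name $\tau_r$ consists of ones has $c_r(a)=|T_r|\ne0$. Thus a name is absent exactly when some balanced table has a column of ones there.

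The same failure bound holds after conditioning on the name of one target in the union. Testing whether name $1$ is present then distinguishes a target named $1$ from a target named $2$, with error at most $\theta/2+n/K\le\theta$. ∎

### 4.2 Case of non-anonymous mechanisms

**Proposition 1.** *There is an $h=h(\epsilon,\theta)$ with the following property. For sliding windows with any $k\ge2$ and any block size above $h$, there are three deterministic $(\epsilon,\theta,h)$-private mechanisms whose composition breaks with error $\theta$.*

*Proof.* Put $q=\lceil(4/\epsilon)\ln(2/\theta)\rceil$ and $h=\lceil q^2\ln(2q/\theta)\rceil$. A row has independent fair bits $g,s$ and an independent uniform coordinate in $\mathbb R/\mathbb Z$. Sum this last coordinate over $W_i$, and apply a quantile map to obtain a Laplace variable $Z_i$ of scale $1/\epsilon$.

Write $g(B)$ for the sum of the bits $g$ in $B$, and $s^*$ for the bit $s$ of the first row of $W_2$. Release

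$$Y_1=g(B_2\cup\dots\cup B_k)+Z_1,\qquad Y_2=\big(qs^*+g(W_2)\big)\bmod 2q,\qquad Y_3=g(B_{k+1})+Z_3 .$$

One hidden row makes $Z_i$ Laplace and independent of all the bits. So $M_1$ and $M_3$ are $(\epsilon,0,h)$-private.

The sum of $h$ fair bits modulo $2q$ has nontrivial Fourier coefficients of modulus at most $\cos^h(\pi/(2q))\le e^{-h/q^2}$. It is therefore within total variation $qe^{-h/q^2}\le\theta/2$ of uniform. So $M_2$ is $(0,\theta,h)$-private.

Finally, $Y_2-Y_1-Y_3=qs^*-Z_1-Z_3$ modulo $2q$. This determines $s^*$ when $|Z_1|,|Z_3|<q/4$, which fails with probability at most $2e^{-\epsilon q/4}\le\theta$. ∎

### 4.3 Case of adaptive mechanisms

**Proposition 2.** *There is an $h=h(\epsilon,\theta)$ with the following property. For any $W_1\subset W_2$ with $|W_1|>h$, there are an anonymous $(0,\theta,h)$-private $M_1$ and anonymous $\epsilon$-DP mechanisms $M_2^y$ such that running $M_2^y$ with $y=M_1(X_{W_1})$ gives a transcript that breaks with error $\theta$.*

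*Proof.* Put $q=\lceil(2/\epsilon)\ln(1/\theta)\rceil$, $h=q+2$ and $n=|W_2|$. Let rows be uniform on $[K]$, with $K>n$ large. Choose a prime $p$ between $K^{q+1}$ and $2K^{q+1}$. For a public map $\psi:[K]\to\mathbb F_p$ and a multiset $V$, put $M_1(V)=\sum_{x\in V}\psi(x)$.

The second mechanism releases a noisy distance, as in [15]. Let $d_y(U)$ be the least size of the multiset difference $V\setminus U$, over multisets $V$ with $|V|=|W_1|$, $M_1(V)=y$ and $1\notin V$. Set $d_y(U)=\infty$ if there is no such $V$. Put

$$M_2^y(U)=\min(q,d_y(U))+\mathrm{Lap}(1/\epsilon).$$

The first term has sensitivity at most one, so $M_2^y$ is $\epsilon$-DP.

Choose $\psi$ uniformly. Two distinct multisets of size at most $n$ then have the same sum with probability $1/p$. The leftover hash lemma [14] says that such a hash of a source with point masses at most $\alpha$ has expected total variation at most $\frac12\sqrt{p\alpha}$ from uniform. The multiset of $h$ hidden rows has $\alpha=h!/K^h$, which gives at most $\sqrt{h!/K}$.

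Place the target in $W_1$, and let $U=X_{W_2}$. If the target equals $2$, then $d_y(U)=0$ except with probability $n/K$. If it equals $1$, then $d_y(U)<q$ requires a collision between $X_{W_1}$ and one of at most $2^nK^q$ other multisets. This has probability at most $2^n/K$.

For large $K$, Markov's inequality gives one $\psi$ for which both the distance from uniform and the collision probability are at most $\theta/2$. We may also assume $n/K\le\theta/2$. Then $M_1$ is $(0,\theta,h)$-private. Comparing the second output with $q/2$ has error at most $\theta/2+\frac12e^{-\epsilon q/2}\le\theta$. ∎

### 4.4 Case of many releases

**Proposition 3.** *There is an $h=O(\epsilon^{-2}\ln(1/\theta))$ such that, for blocks of any size $m>h$, some non-adaptive, anonymous, $(\epsilon,\theta,h)$-private counts break with error $\theta$ in each of the following settings.*

(a) *Sliding windows with $k\ge2$ and the last $k-1$ blocks known, once $\lfloor(t-1)/k\rfloor\ge m/\theta$.*

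(b) *The sets $W_i=B_i\cup B_{i-1}\cup B_{i-3}$, where $B_j=\emptyset$ for $j\le0$, once $12m\,(0.7)^{t-3}<1$.*

*Proof.* Rows lie in $\{0,1,\star\}$, and $D$ is uniform on $\{0,1\}$. Each mechanism counts the ones in its database, and one designated mechanism also counts $\star$. These counts are private as in Section 1.2. The target is $0$ or $\star$. Let $\sigma$ indicate that it is $\star$, and let $S_j$ be the number of ones in $B_j$.

(a) Put the target in $B_t$ and designate $M_t$. The last output and the known blocks give $S_t+\sigma$. For $i\le t-2$, we have $Y_i-Y_{i+1}=S_i-S_{i+k}$. So the adversary obtains $S_i+\sigma$ for $i=t-k,t-2k,\dots$. These are $\ell=\lfloor(t-1)/k\rfloor$ independent variables of mean $m/2+\sigma$ and variance $m/4$. By Chebyshev's inequality, their average determines $\sigma$ with error at most $m/\ell$.

(b) Put the target in $B_1$ and designate $M_1$. Let $\lambda\in(-0.7,-0.6)$ solve $1+\lambda+\lambda^3=0$. In $\sum_i\lambda^{i-1}Y_i$, the coefficient of $S_j$ vanishes for $j\le t-3$. Each of the last three coefficients has modulus at most $2(0.7)^{t-3}$. So the sum is within $6m(0.7)^{t-3}<1/2$ of $\sigma$. ∎

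Thus the block size in Theorem 1 must grow at least linearly in $t/k$, and the exponential dependence on $t$ in the general case of Theorem 2 is unavoidable. We have not determined the exact polynomial exponents. For sliding windows, our necessary and sufficient bounds are $t/k$ and $t^2$ in the number of releases. For general patterns, they are $h$ and $h^4$ in the number of hidden rows that one release needs.
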